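# A Sharp Convexity Threshold for Cross-Layer Design of Physical and Transport Layers in MANETs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Joint rate and power allocation with Shannon link capacities is known to be convex in logarithmic variables when each utility is concave in the logarithm of its rate. We determine how far this requirement can be relaxed for single-carrier networks with fixed routes, linear power budgets and smooth, increasing, concave utilities. Suppose that no admissible power vector produces an interference-to-noise ratio above $I\in(0,\infty]$. Put $\kappa=(\sqrt{1+I}-\sqrt I)^2$, with $\kappa=0$ for $I=\infty$, and measure rates in units of the bandwidth. An explicit change of variables makes the multihop problem convex whenever every utility satisfies
$$-\frac{U''(x)}{U'(x)}\ \ge\ \frac{1-\kappa e^x}{e^x-1}\qquad\text{for all }x>0 .$$

This condition is exact in the worst case. For every utility that violates it, the optimal value of the weighted problem on $L$-link networks with the same interference bound is NP-hard to approximate within $\delta L$, for some constant $\delta>0$. In particular, for rational $\alpha\in(0,1)$, weighted $\alpha$-fair allocation under per-link power limits is solvable to any accuracy in polynomial time if $I\le\alpha^2/(4(1-\alpha))$, and is NP-hard otherwise. Under the condition, the known TCP-compatible sequence of convex approximations has optimality gap $O(1/\tau)$ after $\tau$ exact steps from positive rates, provided that power is priced or bounded.

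**Index Terms—** Computational complexity, congestion control, cross-layer optimization, generalized convexity, network utility maximization, power control.

## I. INTRODUCTION

In a mobile ad hoc network (MANET), the link capacities seen by the transport layer are set by the transmitter powers, and interference couples each capacity to every power. It is therefore natural to choose source rates and powers together in one network utility maximization (NUM). That problem is not convex as written. Whether it can be solved globally depends on the utilities.

Chiang [1] obtained a convex problem by approximating the capacities at high signal-to-interference ratio (SIR). Papandriopoulos, Dey and Evans [2] removed the approximation. Their main convexity theorem [2, Th. 2] covers utilities for which $U(e^{\tilde x})$ is concave in $\tilde x$. Among the $\alpha$-fair utilities $x^{1-\alpha}/(1-\alpha)$ of [3], these are the ones with $\alpha\ge1$. At $\alpha=0$, the problem contains sum-rate maximization, which Luo and Zhang [4] proved NP-hard.

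Our aim is to locate the boundary between these two behaviors. Logarithmic variables take no account of how strong the interference is relative to the thermal noise, although any power-limited network bounds this ratio by some finite $I$. We show that a *positive power* of the SIR is then concave in a *positive power* of the transmitter powers. This strengthens the classical log-concavity of the SIR for every finite $I$, with exponents that do not depend on the size of the network. A matching transformation of the source rates carries the gain over to links shared by many sources.

The outcome is one inequality on the utilities, condition (4) below, which guarantees convexity for every topology and routing (Theorem 1). It admits a range of $\alpha<1$ for every finite $I$. It is also strictly weaker than the hypothesis of [2] when $I=\infty$, which includes the unconstrained problem studied there. If power is priced or bounded, the successive approximation scheme of [2] remains globally optimal on the larger class (Theorem 2).

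We then prove a converse for each individual utility. If a smooth, increasing, concave $U$ violates (4) at even one rate, then the problem with utilities $w_sU$ is NP-hard to approximate on networks with the same bound $I$ (Theorem 3). Unless P = NP, no other efficient method can therefore handle a larger class of such weighted utilities on all of these networks.

Sections II and III set out the model and the problem, and Section IV reviews earlier treatments. Section V establishes the new convexity properties, which Section VI applies to the NUM problem. Section VII analyzes the TCP-compatible scheme, Section VIII proves the converse, and Section IX concludes.

## II. SYSTEM MODEL

We use the model of [2], with optional power budgets added. There are $L$ links and $S$ sources.

### A. Network Stack Decomposition

*1) Network Layer:* Source $s$ sends at rate $x_s\ge0$ along a fixed nonempty set of links $L(s)$. Every link carries at least one source. The ingress rate of link $l$ is $y_l=\sum_{s:l\in L(s)}x_s$.

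*2) Transport Layer:* Throughout, a *utility* is a twice continuously differentiable function $U$ on $(0,\infty)$ with $U'>0$ and $U''\le0$. We set $U(0)=\lim_{x\downarrow0}U(x)$, which may be $-\infty$.

*3) Physical Layer:* Gains $G_{ll}>0$ and $G_{lj}\ge0$ are normalized so that the noise power is one. Rates are measured in units of the bandwidth. The SIR and capacity of link $l$ are
$$\gamma_l(\mathbf P)=\frac{G_{ll}P_l}{J_l(\mathbf P)},\qquad J_l(\mathbf P)=1+\sum_{j\ne l}G_{lj}P_j,\qquad c_l(\mathbf P)=\log(1+\gamma_l(\mathbf P)).$$
Powers lie in $\mathcal P=\{\mathbf P\ge\mathbf 0:\mathbf{HP}\le\mathbf 1\}$, where $\mathbf H$ is a nonnegative matrix. This covers per-link limits, per-node budgets and limits on received interference. Taking $\mathbf H=\mathbf 0$ leaves the powers unconstrained.

### B. Interference Level

For $I\in(0,\infty]$, a network has *level at most $I$* if
$$\sum_{j\ne l}G_{lj}P_j\le I\qquad\text{for all }l\text{ and all }\mathbf P\in\mathcal P. \tag{1}$$
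Every network has level at most $\infty$, and every network with bounded powers has a finite level. Define
$$\theta=\frac I{1+I},\qquad r=1-\sqrt\theta,\qquad \kappa=\frac{1-\sqrt\theta}{1+\sqrt\theta}=\left(\sqrt{1+I}-\sqrt I\right)^2, \tag{2}$$
with $\theta=1$ and $r=\kappa=0$ when $I=\infty$. Thus $0\le\kappa<1$.

## III. CROSS-LAYER DESIGN PROBLEMS

### A. The Canonical Problem

Given a power price $\omega\ge0$, the problem is
$$\max_{\mathbf x\ge\mathbf 0,\ \mathbf P\in\mathcal P}\ F(\mathbf x,\mathbf P)=\sum_sU_s(x_s)-\omega\sum_lP_l\qquad\text{s.t.}\quad y_l\le c_l(\mathbf P)\ \ \forall l. \tag{3}$$
With $\mathbf H=\mathbf 0$, this is the canonical problem of [2]. The condition on a utility that we study is
$$-\frac{U''(x)}{U'(x)}\ \ge\ \frac{1-\kappa e^x}{e^x-1}\qquad\text{for all }x>0. \tag{4}$$

It has a simple form in terms of the log-SIR. Put $u(\xi)=U(\log(1+e^\xi))$. At $x=\log(1+e^\xi)$,
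$$\frac{u''(\xi)}{u'(\xi)}=e^{-x}+(1-e^{-x})\frac{U''(x)}{U'(x)} ,$$
so (4) is equivalent to
$$u''(\xi)\le\kappa\,u'(\xi)\qquad\text{for all }\xi\in\mathbb R. \tag{5}$$

### B. Composite Fading Formulation

The fading formulation [2, eq. (10)] multiplies each average SIR by a fixed margin. This margin, like an SIR gap, can be absorbed into $G_{ll}$. Direct gains do not appear in (1), so our results apply to that formulation with the same $\kappa$.

## IV. PRIOR TREATMENT: LOGARITHMIC TRANSFORMATIONS

The standard route to convexity is that $\log\gamma_l$ is concave in $\log\mathbf P$. The closely related log-convexity of the feasible SIR region was studied by Sung [5] and by Boche and Stańczak [6].

For single-hop networks, this approach handles utilities that are concave in the log-SIR, that is, (5) with $\kappa=0$. See Huang, Berry and Honig [7], Hande *et al.* [8], and Karamad, Adve and Chow [9]. The case $I=\infty$ of Theorem 1 is therefore known when each link carries its own single-hop source. Recent work such as [10] also assumes concavity in logarithmic variables. For multihop networks with shared links, the hypothesis of [2] reads $-U''/U'\ge1/x$, which is stronger than (4) for every $I$.

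Boche, Naik and Alpcan [11] showed, under their assumptions, that the exponential substitution is essentially the only one that convexifies the problems for all linear interference functions. Our substitution is consistent with that result because it depends on the bound $I$. In another direction, Cavalcante, Piotrowski and Stańczak [12] obtain convex SIR and rate regions when the interference matrix is an inverse Z-matrix. Condition (1) imposes no algebraic structure of this kind.

On the negative side, the reduction of [4] concerns the sum rate. We are not aware of an earlier exact threshold for general utilities, or of one for $\alpha$-fairness at a given interference level.

## V. SHANNON CAPACITY CONVEXITY PROPERTIES

Like [2], we transform both domain and range, in the sense of Ben-Tal [13]. The new power variables are
$$Q_l=P_l^{\,r}\quad(I<\infty),\qquad\qquad Q_l=\log P_l\quad(I=\infty).$$
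In the second case we consider only positive powers. In both cases $P_l$ is a convex function of $Q_l$. Since $\mathbf H\ge\mathbf 0$, the image $\mathcal Q$ of $\mathcal P$ is convex.

**Result 1:** If the network has level at most $I<\infty$, then $\gamma_l^{\,\kappa}$ is concave in $\mathbf Q$ on $\mathcal Q$.

*Proof:* Put $p=1/r>1$ and $q=r/\sqrt\theta$. The function
$$\nu(\mathbf Q)=\Big(\sum_{j\ne l}G_{lj}Q_j^p\Big)^{1/p}$$
is convex, and $\nu^p\le I$ on $\mathcal Q$. The function $h(\nu)=(1+\nu^p)^{-q}$ is decreasing, and for $\nu>0$,
$$h''(\nu)=qp^2\nu^{p-2}(1+\nu^p)^{-q-1}\left[(q+1)\frac{\nu^p}{1+\nu^p}-(1-r)\right].$$
Here $q+1=1/\sqrt\theta$ and $1-r=\sqrt\theta$. The bracket is therefore nonpositive when $\nu^p\le I$. Hence $J_l^{-q}=h(\nu(\mathbf Q))$ is positive and concave on $\mathcal Q$. Finally,
$$\gamma_l^{\,\kappa}=G_{ll}^\kappa\;Q_l^{\kappa/r}\,\big(J_l^{-q}\big)^{\kappa/q},\qquad \frac\kappa r+\frac\kappa q=\frac{1}{1+\sqrt\theta}+\frac{\sqrt\theta}{1+\sqrt\theta}=1 .$$
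A weighted geometric mean of nonnegative concave functions is concave. ■

For $I=\infty$ we use instead the classical fact that $\log\gamma_l$ is concave in $\mathbf Q$, being an affine function minus a log-sum-exp.

We next transform the rates. For a $C^2$ function $f$ with $f'>0$, write $A_f=-f''/f'$. Differentiating twice gives the comparison rule familiar from the theory of risk aversion [14]:
$$f\circ g^{-1}\text{ is concave}\iff A_f\ge A_g\iff f'/g'\text{ is nonincreasing}. \tag{6}$$

Let $\chi(x)=(e^x-1)^\kappa$ if $\kappa>0$, and $\chi(x)=\log(e^x-1)$ if $\kappa=0$. Then $A_\chi$ is the right-hand side of (4), and we have just shown that $\chi(c_l)$ is concave in $\mathbf Q$.

For $\kappa=0$, put $\varphi=\chi$. For $\kappa>0$, let $\varphi$ agree with $\chi$ up to the inflection point $x=\log(1/\kappa)$ and follow the tangent line thereafter. In both cases $\varphi$ is $C^2$ on $(0,\infty)$, $\varphi'>0$, and
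$$A_\varphi(x)=\frac{\max\{1-\kappa e^x,\,0\}}{e^x-1}. \tag{7}$$

**Result 2:** If the network has level at most $I$, then $\varphi(c_l)$ is concave in $\mathbf Q$ on $\mathcal Q$.

*Proof:* Since $A_\varphi\ge A_\chi$, the function $\varphi\circ\chi^{-1}$ is increasing and concave by (6). Compose it with the concave function $\chi(c_l)$. ■

The next result handles shared links. It is a relative of the classical generalizations of Minkowski's inequality [15, Ch. III].

**Result 3:** The function $\mathbf z\mapsto\varphi\big(\sum_s\varphi^{-1}(z_s)\big)$ is convex, for any finite nonempty set of indices $s$.

*Proof:* By continuity it suffices to treat the interior of the domain. Move $\mathbf z$ along a line, and put $x_s=\varphi^{-1}(z_s)$ and $y=\sum_sx_s$. Differentiating $\varphi(x_s)=z_s$ twice gives $\ddot x_s=A_\varphi(x_s)\dot x_s^2$. The second derivative of $\varphi(y)$ is therefore
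$$\varphi'(y)\Big[\sum_sA_\varphi(x_s)\dot x_s^2-A_\varphi(y)\Big(\sum_s\dot x_s\Big)^2\Big].$$
By (7), $xA_\varphi(x)$ is the product of the nonnegative nonincreasing functions $x/(e^x-1)$ and $\max\{1-\kappa e^x,0\}$. It is thus nonincreasing. The Cauchy–Schwarz inequality now gives
$$A_\varphi(y)\Big(\sum_s\dot x_s\Big)^2\le yA_\varphi(y)\sum_s\frac{\dot x_s^2}{x_s}\le\sum_sA_\varphi(x_s)\dot x_s^2. \qquad ■$$

## VI. GLOBAL OPTIMALITY VIA CONVEXIFICATION

Utilities are concave, so (4) is equivalent to $A_U\ge A_\varphi$. By (6), a utility satisfying (4) has the properties
$$U\circ\varphi^{-1}\text{ is concave},\qquad U'/\varphi'\text{ is nonincreasing},\qquad U'(0+)=\infty. \tag{8}$$
The last one follows from the second, because $\varphi'(0+)=\infty$.

If $\kappa=0$, then $U\circ\varphi^{-1}$ is concave and strictly increasing on all of $\mathbb R$, so $U(0)=-\infty$. Excluding zero rates and powers in that case discards only allocations of value $-\infty$.

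With $z_s=\varphi(x_s)$, problem (3) becomes
$$\begin{aligned}\max_{\mathbf z,\ \mathbf Q\in\mathcal Q}\quad&\sum_sU_s(\varphi^{-1}(z_s))-\omega\sum_lP_l(Q_l)\\ \text{s.t.}\quad&\varphi\Big(\sum_{s:l\in L(s)}\varphi^{-1}(z_s)\Big)\le\varphi\big(c_l(\mathbf P(\mathbf Q))\big)\quad\forall l.\end{aligned} \tag{9}$$

**Theorem 1:** Suppose that the network has level at most $I\in(0,\infty]$ and that every $U_s$ satisfies (4). Then (9) is a convex problem equivalent to (3). Every local optimum of (3) with finite value is global, and so is every Karush–Kuhn–Tucker (KKT) point with positive rates.

*Proof:* The objective of (9) is concave by (8) and the convexity of $P_l(Q_l)$. The left-hand side of each constraint is convex by Result 3. The right-hand side is concave on the convex set $\mathcal Q$ by Result 2.

The change of variables is a homeomorphism, so it preserves local optima. A feasible point with positive rates has positive powers. Near such a point the change of variables is a diffeomorphism and $\varphi'>0$, so KKT points are preserved as well. In a convex problem, both kinds of point are globally optimal. ■

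### A. Examples

*1) $\alpha$-Fair Utilities:* Here $A_U(x)=\alpha/x$. The function $xA_\varphi(x)$ is nonincreasing and tends to $1-\kappa$ as $x\downarrow0$. Hence (4) holds exactly when
$$\alpha\ \ge\ \alpha^*(I)=1-\kappa=2\left(\sqrt{I^2+I}-I\right). \tag{10}$$
For $0<\alpha<1$, this is the same as $I\le\alpha^2/(4(1-\alpha))$. Some rounded values follow. The logarithmic transformation requires $\alpha\ge1$ in every column.

| $I$ | 0.01 | 1/8 | 1 | 3 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $\alpha^*(I)$ | 0.181 | 0.5 | 0.828 | 0.928 | 0.976 | 1 |

*2) Vegas With a Throughput Reward:* Let $U(x)=\log x+bx$ with $b\ge0$, and take $I=\infty$. The hypothesis of [2] fails for every $b>0$. Condition (4) reads $e^x-1\ge x+bx^2$, which holds for all $x>0$ exactly when $b\le1/2$.

*3) Reno:* The arctangent utility of the older Reno model is covered in [2] only above a minimum rate. Its slope at zero is finite, so by (8) it violates (4) for every $I$. Theorem 3 will show that, with weights and without a minimum rate, it gives an NP-hard problem however small the positive level $I$ is.

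### B. Polynomial-Time Solution

**Corollary 1:** Fix a rational $\alpha\in(0,1)$. Consider (3) with rational data, utilities $w_sx^{1-\alpha}/(1-\alpha)$ with $w_s>0$, and $\mathcal P$ given by per-link power limits. If the level is at most $\alpha^2/(4(1-\alpha))$, then a feasible allocation within $\epsilon$ of the optimum can be found in time polynomial in the input length and $\log(1/\epsilon)$.

*Proof:* Take $I=\alpha^2/(4(1-\alpha))$, so that $\kappa=1-\alpha$ and $r=2\kappa/(1+\kappa)$ are rational. Rescale the powers so that all limits equal one, and call the resulting prices $\omega_l$. The function $x^\kappa$ satisfies (4), so $c_l^\kappa$ is concave in $\mathbf Q$ by (6) and Result 1.

In this proof, put $z_s=x_s^\kappa$. We must maximize the linear function $\sum_sw_sz_s/\kappa-t$ over the convex body
$$\mathbf z\ge\mathbf 0,\quad \mathbf Q\in[0,1]^L,\quad \big\|(z_s)_{s:l\in L(s)}\big\|_{1/\kappa}\le c_l^\kappa\ \ \forall l,\quad \sum_l\omega_lQ_l^{1/r}\le t\le1+\sum_l\omega_l .$$
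Weak linear optimization over a convex body takes polynomial time, given a weak membership oracle, an inscribed ball and a circumscribed ball [16, Sec. 4.3].

All coordinates are bounded by numbers of polynomial bit length. On $[1/4,3/4]^L$, each $c_l^\kappa$ has a positive lower bound of polynomial bit length. These bounds supply both balls.

For membership, check the linear constraints exactly and evaluate the others to the required accuracy. If the latter hold within a tolerance $\delta$, then replacing $z_s$ by $\max\{z_s-\delta,0\}$ and raising $t$ by at most $\delta$ gives a point of the body. This is a weak membership oracle.

Finally, contract the computed point slightly toward the center of the inscribed ball. It becomes feasible with a margin of polynomial bit length, so the corresponding $(\mathbf x,\mathbf P)$ can be rounded to a feasible rational allocation. ■

## VII. RETAINING THE EXISTING TCP STACK

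### A. A Series of Convex Approximations

The second protocol of [2] is an inner approximation method in the sense of Marks and Wright [17]. Its subproblems leave the rates untransformed, which lets existing TCP algorithms allocate them.

Given a feasible $(\mathbf x,\mathbf P)$ with positive rates, put
$$a_l=\frac{\gamma_l(\mathbf P)}{1+\gamma_l(\mathbf P)},\qquad \check c_l(\mathbf P')=c_l(\mathbf P)+a_l\log\frac{\gamma_l(\mathbf P')}{\gamma_l(\mathbf P)} .$$
The second derivative of $\log(1+e^\xi)$ lies in $[0,1/4]$, so
$$0\le c_l(\mathbf P')-\check c_l(\mathbf P')\le\frac18\Big(\log\frac{\gamma_l(\mathbf P')}{\gamma_l(\mathbf P)}\Big)^2. \tag{11}$$
The next iterate $(\mathbf x^+,\mathbf P^+)$ is any optimum of (3) with $c_l$ replaced by $\check c_l$. This subproblem is convex in the rates and the logarithms of the powers.

### B. Global Optimality

The analysis in [2] establishes optimality at a fixed point of this iteration. In our larger class $U_s(0)$ can be finite, so an increasing objective does not by itself keep the rates away from zero. Most of the following proof is devoted to that point.

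**Theorem 2:** Assume the hypotheses of Theorem 1, and that $\omega>0$ or $\mathcal P$ is bounded. Start from any feasible allocation with positive rates, and solve each subproblem exactly. Then the iterates are well defined and
$$F^*-F(\mathbf x^{(\tau)},\mathbf P^{(\tau)})\le C/\tau\qquad(\tau\ge1),$$
where $F^*$ is the optimal value of (3) and $C$ depends on the instance and the starting point.

*Proof:* Let $\mathcal K$ be the set of feasible points whose value is at least the initial value. The objective is upper semicontinuous, and on the feasible set the total utility grows at most logarithmically in the powers. Hence $\mathcal K$ is compact. All constants below are independent of $\tau$.

On $\mathcal K$, every $U_s(x_s)$ is bounded above, and therefore also below. Thus either $U_s(0)$ is finite or $x_s$ is bounded away from zero. It follows that $F(\mathbf x/2,\mathbf P)$ is bounded below on $\mathcal K$.

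*Step 1: the multipliers.* Let $(\mathbf x,\mathbf P)\in\mathcal K$ have positive rates. The feasible set of the subproblem is closed, contains $(\mathbf x,\mathbf P)$, and lies in that of (3). An optimum $(\mathbf x^+,\mathbf P^+)\in\mathcal K$ therefore exists. Its rates are positive: otherwise, since $U_s'(0+)=\infty$, a short move toward the current point would improve it.

The point $(\mathbf x/2,(1-\epsilon)\mathbf P)$ is strictly feasible for small $\epsilon>0$. So there are KKT multipliers $\boldsymbol\mu\ge\mathbf 0$ for the link constraints and $\boldsymbol\lambda\ge\mathbf 0$ for the budgets, with
$$U_s'(x_s^+)=\sum_{l\in L(s)}\mu_l,\qquad \mu_la_l=P_l^+\Big(\omega+(\mathbf H^T\boldsymbol\lambda)_l+\sum_{k\ne l}\frac{\mu_ka_kG_{kl}}{J_k(\mathbf P^+)}\Big). \tag{12}$$
Evaluating the Lagrangian at $(\mathbf x/2,\mathbf P)$ gives
$$F(\mathbf x/2,\mathbf P)+\tfrac12\sum_l\mu_lc_l(\mathbf P)\le F(\mathbf x^+,\mathbf P^+).$$
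Since $a_l\le c_l(\mathbf P)$, the sum $\sum_l\mu_la_l$ is bounded. By complementary slackness and (12),
$$\mathbf 1^T\boldsymbol\lambda=\boldsymbol\lambda^T\mathbf{HP}^+\le\sum_l\mu_la_l,$$
so $\boldsymbol\lambda$ is bounded too. The factor multiplying $P_l^+$ in (12) is therefore bounded.

Both $J_l$ and $\gamma_l$ are bounded on $\mathcal K$, and $c_l\le\gamma_l$. Hence there are constants $C_1,C_2$ with
$$\mu_l\le C_1\frac{\gamma_l(\mathbf P^+)}{\gamma_l(\mathbf P)},\qquad a_l\ge\frac{c_l(\mathbf P)}{C_2}. \tag{13}$$

*Step 2: the rates stay away from zero.* Let $M=\max_sU_s'(x_s)$, define $M^+$ likewise, and let $\mu_k$ be the largest link multiplier. By (12), $M^+\le L\mu_k$.

Suppose $\mu_k>C_1$. Constraint $k$ is then active, and (13) gives
$$y_k^+=\check c_k(\mathbf P^+)\ge R\,c_k(\mathbf P)\ge Ry_k,\qquad R=1+\frac{\log(\mu_k/C_1)}{C_2}>1 .$$
So some source $s$ on link $k$ has $x_s^+\ge Rx_s$. On any bounded interval $(0,X]$, the function $x^{1-\kappa}\varphi'(x)$ lies between two positive constants. Using (12) and (8),
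$$\mu_k\le U_s'(x_s^+)\le U_s'(x_s)\frac{\varphi'(x_s^+)}{\varphi'(x_s)}\le C_3R^{\kappa-1}M .$$
Since $\kappa<1$, there is a constant $C_4>C_1$ such that $\mu_k\ge C_4$ implies $LC_3R^{\kappa-1}\le1$. In every case, then,
$$M^+\le\max\{M,\,LC_4\}.$$
Thus $M$ is bounded along the iteration. By (8), all rates are bounded away from zero, and by feasibility so are all powers.

*Step 3: progress.* We compare the next iterate with a short step in the convexifying coordinates, a device also used for hidden convex problems in [18]. Let $e_\tau$ be the current optimality gap. Join the current iterate to a fixed global optimum by a straight segment in $(\mathbf z,\mathbf Q)$, and write $(\mathbf x(t),\mathbf P(t))$, $0\le t\le1$, for the corresponding curve. By Theorem 1, the curve is feasible and its gap at time $t$ is at most $(1-t)e_\tau$.

By Step 2, the portions $0\le t\le1/2$ of all these curves lie in one compact subset of the open positive orthant and have uniformly bounded speed. So (11) gives
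$$\check c_l(\mathbf P(t))\ge(1-C_5t^2)\,c_l(\mathbf P(t)).$$
Fix $t_0\in(0,1/2]$ with $C_5t_0^2\le1/2$. For $t\le t_0$, the point $((1-C_5t^2)\mathbf x(t),\mathbf P(t))$ is feasible for the subproblem. Scaling the rates in this way loses at most $C_6t^2$ in utility. Therefore
$$e_{\tau+1}\le(1-t)e_\tau+C_6t^2\qquad(0\le t\le t_0).$$
Enlarge $C_6$ so that $e_0\le2C_6t_0$, and take $t=e_\tau/(2C_6)$. Then $e_{\tau+1}\le e_\tau-e_\tau^2/(4C_6)$. While the gap is positive, $1/e_\tau$ thus increases by at least $1/(4C_6)$ per step, and so $e_\tau\le4C_6/\tau$. ■

## VIII. HARDNESS BEYOND THE THRESHOLD

We now show that (4) cannot be relaxed for any utility. Throughout this section, $I\in(0,\infty]$ is fixed and $U$ is a utility that violates (4).

In all the networks below, each link carries its own single-hop source, whose utility is a positive multiple of $U$. The optimal rates are then $x_l=c_l$, so we work with
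$$\hat U(\gamma)=U(\log(1+\gamma)),\qquad \hat U'>0,\quad \hat U''<0,\quad u(\xi)=\hat U(e^\xi).$$
We allow each link its own price $\pi_l>0$. Using $\pi_lP_l$ as the power variable restores $\omega=1$ and does not change the level.

We use Danskin's theorem in the following form [19, App. B]. Suppose a function is affine in a parameter, with coefficients that are continuous on a compact set. Wherever its maximizer over that set is unique, the maximum is differentiable in the parameter, and its gradient is the coefficient vector at the maximizer.

### A. A Chain With Two Optima

By (5), there is a rational $\gamma_0>0$ with
$$k=\frac{u''(\log\gamma_0)}{u'(\log\gamma_0)}>\kappa .$$
Choose rationals $0<\theta_1<\theta_2<\theta$ so close to $\theta$ that $\rho=\theta_1/\sqrt{\theta_2}$ satisfies
$$k>\frac{1-\rho}{1+\rho}. \tag{14}$$
Put $g=\theta_1/(1-\theta_1)$, so that $g<I$. If $I<\infty$, choose a rational $\bar P>1$ with $g\bar P\le I$, and let $B=[0,\bar P]^n$. If $I=\infty$, let $B=[0,\infty)^n$.

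A *chain* consists of $n$ links with powers in $B$ and SIRs
$$\gamma_l=\frac{\gamma_0(1+g)P_l}{1+gP_{l+1}}\quad(1\le l<n),\qquad \gamma_n=\gamma_0P_n .$$
Its prices are $\pi_1=\theta_2$ and $\pi_l=\theta_2^l-\theta_1\theta_2^{l-1}>0$ for $l\ge2$. It has level at most $I$, and every SIR equals $\gamma_0$ at $\mathbf P=\mathbf 1$. For weights $\mathbf w>\mathbf 0$, its objective is
$$\Phi_{\mathbf w}(\mathbf P)=\sum_lw_l\hat U(\gamma_l)-\sum_l\pi_lP_l .$$

**Lemma 1:** If $n$ is large enough, then $\mathbf P=\mathbf 1$ is not a local maximizer of $\Phi_{\mathbf w}$ for any $\mathbf w>\mathbf 0$.

*Proof:* The point $\mathbf 1$ is interior to $B$. Put $\lambda_l=w_lu'(\log\gamma_0)$ and $\lambda_0=0$. Stationarity in $\log P_l$ reads $\lambda_l-\theta_1\lambda_{l-1}=\pi_l$, which forces $\lambda_l=\theta_2^l$ for $1\le l\le n$.

Now move along $P_l=e^{td_l}$, where $d_l=(-1)^l\theta_2^{-l/2}$ for $l\le n$, and put $d_{n+1}=0$. At $t=0$, the first two derivatives of $\log\gamma_l$ are $d_l-\theta_1d_{l+1}$ and $-\theta_1(1-\theta_1)d_{l+1}^2$. The second derivative of the cost is
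$$\sum_l\pi_ld_l^2=\sum_l\theta_2^l\big(d_l^2-\theta_1d_{l+1}^2\big).$$
Since $\theta_2^ld_l^2=1$, and $\theta_1d_{l+1}=-\rho d_l$ for $l<n$, the second derivative of $\Phi_{\mathbf w}$ is
$$\sum_l\theta_2^l\Big[k(d_l-\theta_1d_{l+1})^2+\theta_1^2d_{l+1}^2-d_l^2\Big]=(n-1)\big[k(1+\rho)^2-(1-\rho^2)\big]+k-1 .$$
By (14), this is positive for large $n$. ■

Fix such an $n$. We next turn this local failure of concavity into a tie between global optima.

**Lemma 2:** For some $\mathbf w>\mathbf 0$, the function $\Phi_{\mathbf w}$ has at least two maximizers on $B$.

*Proof:* Adding a constant to $U$ does not change the maximizers, so in this proof we assume $\hat U(\gamma_0)=0$.

The utilities grow at most logarithmically in the powers, while the cost is linear. Hence $V(\mathbf w)=\max_B\Phi_{\mathbf w}$ is attained. It is finite and convex for $\mathbf w>\mathbf 0$, and therefore continuous there. Every maximizer has value at least $\Phi_{\mathbf w}(\mathbf 1)=-\sum_l\pi_l$. So, locally in $\mathbf w$, all maximizers lie in a compact set on which each $\hat U(\gamma_l)$ is finite and continuous.

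Suppose that the maximizer $\mathbf P(\mathbf w)$ is unique for every $\mathbf w>\mathbf 0$. Danskin's theorem gives
$$\frac{\partial V}{\partial w_l}=\hat U\big(\gamma_l(\mathbf P(\mathbf w))\big).$$
Scaling $\mathbf 1$ up slightly within $B$ raises every SIR above $\gamma_0$. Thus $V(\mathbf w)\to\infty$ as $\|\mathbf w\|\to\infty$. Choose
$$0<\delta<\frac{\min_l\pi_l}{\gamma_0(1+g)\hat U'(\gamma_0)},$$
and let $\mathbf w$ minimize $V$ over $\{\mathbf w\ge\delta\mathbf 1\}$.

All partial derivatives of $V$ are nonnegative at this point. So at $\mathbf P(\mathbf w)$ we have $\gamma_l\ge\gamma_0$, and in particular $P_l>0$, for every $l$. Lowering $P_l$ is feasible and harms no other link. Optimality of $\mathbf P(\mathbf w)$ therefore requires
$$\pi_l\le w_l\hat U'(\gamma_l)\frac{\partial\gamma_l}{\partial P_l}\le w_l\hat U'(\gamma_0)\,\gamma_0(1+g).$$
Hence every $w_l>\delta$, and all partial derivatives of $V$ vanish. This means that $\gamma_l=\gamma_0$ for all $l$. Working backward from link $n$ gives $\mathbf P(\mathbf w)=\mathbf 1$, contrary to Lemma 1. ■

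### B. A Pair of Links That Rewards Disagreement

A *pair* consists of two links with unit direct gains, unit prices and a common weight $w_0$. The first receives outside interference $t_1\ge0$. The second receives outside interference $t_2\ge0$, and also hears the first with gain $\eta\ge0$. Expressing the powers through the SIRs, the optimal value of the pair is
$$\psi_\eta(t_1,t_2)=\max_{\gamma_1,\gamma_2\ge0}\Big\{w_0\hat U(\gamma_1)+w_0\hat U(\gamma_2)-\gamma_1(1+t_1)-\gamma_2\big(1+t_2+\eta\gamma_1(1+t_1)\big)\Big\}.$$
Since $k>\kappa\ge0$ and $\hat U''<0$, we can choose $\bar\gamma$ near $\gamma_0$ so that $u''(\log\bar\gamma)>0$ and $w_0=1/\hat U'(\bar\gamma)$ is rational.

**Lemma 3:** The maximum is attained with $\gamma_1,\gamma_2\le\bar\gamma$, and $\psi_\eta$ is convex and Lipschitz on $[0,\infty)^2$. Moreover, there is $\bar t>0$ with the following property. For any fixed $0\le t<t'\le\bar t$ and all sufficiently small $\eta>0$,
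$$\Delta=\psi_\eta(t,t')+\psi_\eta(t',t)-\psi_\eta(t,t)-\psi_\eta(t',t')>0. \tag{15}$$

*Proof:* The marginal cost of each SIR is at least one, while its marginal utility is below one beyond $\bar\gamma$. This gives the first claim. It follows that $\psi_\eta$ is a maximum of affine functions of $(t_1,t_2)$ with bounded slopes, which gives the second.

At $\eta=0$ the two links decouple. For small $t_i$, the unique maximizer is $\gamma_i=\Gamma(t_i)$, where $w_0\hat U'(\Gamma(t))=1+t$. The function $\Gamma$ is continuous and strictly decreasing, with $\Gamma(0)=\bar\gamma$. The corresponding power is
$$\Pi(t)=(1+t)\Gamma(t)=w_0\,u'(\log\Gamma(t)).$$
Since $u''(\log\bar\gamma)>0$, the function $\Pi$ is also strictly decreasing on some interval $[0,\bar t\,]$.

For fixed $t_1,t_2\in[0,\bar t\,]$ and $0\le\eta\le1$, the maximizers lie in a compact set on which both utilities are finite and continuous. Danskin's theorem gives
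$$\psi_\eta(t_1,t_2)=\psi_0(t_1,t_2)-\eta\,\Pi(t_1)\Gamma(t_2)+o(\eta).$$
The function $\psi_0$ is additively separable, so it contributes nothing to $\Delta$. Hence
$$\Delta=\eta\big(\Pi(t)-\Pi(t')\big)\big(\Gamma(t)-\Gamma(t')\big)+o(\eta),$$
which is positive for small $\eta>0$. ■

### C. The Reduction

We use the following result of Berman and Karpinski [20]. There is a constant $c_0>0$ such that it is NP-hard to estimate the maximum cut of an $N$-vertex cubic graph within additive error $c_0N$.

**Theorem 3:** Fix $I\in(0,\infty]$ and a utility $U$ that violates (4). There is $\delta=\delta(U,I)>0$ such that it is NP-hard to estimate the optimal value of (3) within $\delta L$, on single-hop networks of level at most $I$ with utilities $w_lU$ and $\omega=1$. The instances have only per-link power limits if $I<\infty$, and no power constraints if $I=\infty$. Their weights, gains and limits belong to a finite set of rationals that depends only on $U$ and $I$.

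*Proof:* *Step 1: the constants.* Take $\mathbf w$ from Lemma 2. Let $K$ be the compact set of maximizers of $\Phi_{\mathbf w}$, and let $V$ be the maximum. Choose a link $j$ for which
$$f_0=\min_{\mathbf P\in K}P_j\ <\ f_1=\max_{\mathbf P\in K}P_j ,$$
and fix points $\mathbf P^0,\mathbf P^1\in K$ attaining these two values.

Choose a small rational $\zeta>0$ with $\zeta f_1\le\bar t$. Then choose a small rational $\eta>0$ such that (15) holds for $t=\zeta f_0$ and $t'=\zeta f_1$.

If $I<\infty$, give both links of a pair a rational power limit $\bar P'\ge2\bar\gamma$. When choosing $\zeta$ and $\eta$, require also that $\zeta\bar P$ and $\eta\bar P'$ be at most $\frac12\min\{1,I\}$. In the network below, a link in a pair then receives interference at most $\min\{1,I\}$. By Lemma 3 its optimal power is at most $2\bar\gamma$, so the limit does not change $\psi_\eta$.

Define the symmetric convex function
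$$\Psi(f,f')=\psi_\eta(\zeta f,\zeta f')+\psi_\eta(\zeta f',\zeta f)+\beta(f+f'),$$
where $\beta\in\mathbb R$ is chosen so that $\Psi(f_0,f_0)=\Psi(f_1,f_1)$. Call this common value $\Psi_0$. By (15),
$$\Psi(f_0,f_1)=\Psi_0+\Delta .$$
Let $\Lambda$ be a Lipschitz constant of $\Psi$ in each argument.

*Step 2: the network.* Take a cubic graph with $N$ vertices, edge set $E$ and maximum cut $\mathrm{MC}$. Let $\epsilon>0$ be a small rational constant. Build the following network.

- For each vertex $v$, place one chain, with powers $\mathbf P^v$. Change the price of its link $j$ to $\pi_j-3\epsilon\beta$, which is positive for small $\epsilon$.
- For each of the two orientations $(v,v')$ of each edge, place one pair, with weights and prices multiplied by $\epsilon$. Its first link hears link $j$ of chain $v$, and its second hears link $j$ of chain $v'$, both with gain $\zeta$.

All remaining cross gains are zero. The network has $L=(n+6)N$ links and level at most $I$. A pair interferes with nothing outside itself, so each pair can be optimized separately. The optimal value is thus
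$$\mathrm{OPT}=\max_{\mathbf P^v\in B}\Big\{\sum_v\Phi_{\mathbf w}(\mathbf P^v)+\epsilon\sum_{vv'\in E}\Psi\big(P_j^v,P_j^{v'}\big)\Big\}. \tag{16}$$

*Step 3: comparison with the maximum cut.* Let $D(\mathbf P)$ be the distance from $P_j$ to $[f_0,f_1]$, and put
$$V_\epsilon=\max_B\{\Phi_{\mathbf w}+3\epsilon\Lambda D\}.$$
We claim that
$$NV\ \le\ \mathrm{OPT}-\epsilon\big(|E|\Psi_0+\Delta\,\mathrm{MC}\big)\ \le\ NV_\epsilon. \tag{17}$$

For the lower bound, assign $\mathbf P^0$ and $\mathbf P^1$ to the two sides of a maximum cut.

For the upper bound, project each $P_j^v$ onto $[f_0,f_1]$ in the edge sum of (16). This changes that sum by at most $3\Lambda\sum_vD(\mathbf P^v)$. The edge sum is convex, so its maximum over $[f_0,f_1]^N$ occurs at a corner. That maximum equals $|E|\Psi_0+\Delta\,\mathrm{MC}$, which proves (17).

Next we show that $V_\epsilon=V+o(\epsilon)$. When $3\epsilon\Lambda\le\pi_j/2$, the maximizers $\mathbf P_\epsilon$ defining $V_\epsilon$ lie in a fixed compact set. They satisfy $\Phi_{\mathbf w}(\mathbf P_\epsilon)\ge V-O(\epsilon)$. By upper semicontinuity, their limit points as $\epsilon\downarrow0$ belong to $K$, where $D=0$. Hence
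$$0\le V_\epsilon-V\le3\epsilon\Lambda D(\mathbf P_\epsilon)=o(\epsilon).$$
Fix $\epsilon$, independently of the graph, so that $V_\epsilon-V\le c_0\epsilon\Delta/6$.

*Step 4: rational data.* Only $\mathbf w$ and $\beta$ may still be irrational. Replace them in the network by nearby rationals $\mathbf w'$ and $\beta'$. In (16), this leaves $\Psi$ unchanged and replaces $\Phi_{\mathbf w}$ by
$$\tilde\Phi=\Phi_{\mathbf w'}+3\epsilon(\beta'-\beta)P_j .$$
The proof of (17) still applies, with $V$ replaced by $\min\{\tilde\Phi(\mathbf P^0),\tilde\Phi(\mathbf P^1)\}$ and $V_\epsilon$ by $\max_B\{\tilde\Phi+3\epsilon\Lambda D\}$. Both quantities are continuous in $(\mathbf w',\beta')$ near $(\mathbf w,\beta)$, the second because it is finite and convex there. So one fixed rational choice gives, for every cubic graph,
$$\Big|\mathrm{OPT}-NV-\epsilon\big(|E|\Psi_0+\Delta\,\mathrm{MC}\big)\Big|\le\frac{c_0\epsilon\Delta}{3}\,N .$$

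Set $\delta=c_0\epsilon\Delta/(3(n+6))$. An estimate of $\mathrm{OPT}$ within $\delta L$ determines $\mathrm{MC}$ within $2c_0N/3$ in terms of the constants $V$, $\Psi_0$ and $\Delta$. Using fixed, sufficiently accurate rational approximations of these constants keeps the error below $c_0N$. The network is built from the graph in polynomial time, which completes the reduction. ■

**Corollary 2:** For a fixed level $I$, the weighted $\alpha$-fair problem has an exact convex reformulation when $\alpha\ge\alpha^*(I)$. It is NP-hard, in the sense of Theorem 3, for each $\alpha$ with $0\le\alpha<\alpha^*(I)$. Without power constraints, the problem with utilities $w_s(\log x+bx)$ has an exact convex reformulation for $0\le b\le1/2$, and is NP-hard for each $b>1/2$.

*Proof:* Apply Theorems 1 and 3 to Examples 1 and 2 of Section VI-A. ■

## IX. CONCLUSION

For single-carrier networks with fixed routes and interference level at most $I$, condition (4) divides the smooth, increasing, concave utilities into two classes. Any mixture of utilities from the first class gives a cross-layer problem with an explicit convex reformulation. When power is priced or bounded, the TCP-compatible approximations of [2] converge to its optimal value. Each utility in the second class gives a weighted problem that is NP-hard to approximate, even with single-hop routes.

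The hardness statement concerns the worst case over gains and weights. It does not exclude larger tractable classes for networks with more structure, such as reciprocal gains or geometric path loss. Our reduction also uses unequal weights, and it leaves open whether the same threshold holds when all sources have identical utilities.

## REFERENCES

[1] M. Chiang, "Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 1, 2005.

[2] J. Papandriopoulos, S. Dey, and J. Evans, "Optimal and distributed protocols for cross-layer design of physical and transport layers in MANETs," *IEEE/ACM Trans. Netw.*, vol. 16, no. 6, 2008.

[3] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, no. 5, 2000.

[4] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

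[5] C. W. Sung, "Log-convexity property of the feasible SIR region in power-controlled cellular systems," *IEEE Commun. Lett.*, vol. 6, no. 6, 2002.

[6] H. Boche and S. Stańczak, "Convexity of some feasible QoS regions and asymptotic behavior of the minimum total power in CDMA systems," *IEEE Trans. Commun.*, vol. 52, no. 12, 2004.

[7] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[8] P. Hande, S. Rangan, M. Chiang, and X. Wu, "Distributed uplink power control for optimal SIR assignment in cellular data networks," *IEEE/ACM Trans. Netw.*, vol. 16, no. 6, 2008.

[9] E. Karamad, R. S. Adve, and J. Chow, "Power control and interference management in dense wireless networks," arXiv:1211.2487, 2012.

[10] C. W. Tan and S. Chen, "DIFFRACT: Neuralized utility maximization for wireless networks by differentiable programming," arXiv:2606.07114, 2026.

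[11] H. Boche, S. Naik, and T. Alpcan, "Characterization of convex and concave resource allocation problems in interference coupled wireless systems," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[12] R. L. G. Cavalcante, T. Piotrowski, and S. Stańczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707, 2025.

[13] A. Ben-Tal, "On generalized means and generalized convex functions," *J. Optim. Theory Appl.*, vol. 21, no. 1, 1977.

[14] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, vol. 32, 1964.

[15] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] B. R. Marks and G. P. Wright, "A general inner approximation algorithm for nonconvex mathematical programs," *Oper. Res.*, vol. 26, no. 4, 1978.

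[18] I. Fatkhullin, N. He, and Y. Hu, "Stochastic optimization under hidden convexity," arXiv:2401.00108.

[19] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed. Athena Scientific, 1999.

[20] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.
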